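# Bayesian doubly robust causal estimation can be inconsistent in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly robust posterior can be built by adding a fitted propensity score to an outcome regression and passing the estimating equations to the exponentially tilted empirical likelihood. We ask how this posterior behaves in a randomized experiment, where a logistic propensity score model is correct by design. We consider bounded covariates, a constant treatment effect, and an outcome model that is linear in the covariates or omits them. Suppose that this model misses a low-order polynomial component of the regression function, and that the errors are independent and identically distributed with power tails and finite variance. Then, under independent normal priors of any fixed variance, the posterior is inconsistent. It concentrates at an explicit random point determined by a single observation, although the frequentist estimator from the same equations is root-$n$ consistent. We find the critical rate of decay of the prior tails for this failure, and give a necessary and sufficient condition for consistency under all bounded error laws. For bounded heteroskedastic errors we also find the stricter threshold for coverage. These results extend to observational studies with weak confounding. Standardizing the fitted score before assigning the prior restores consistency.

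*MSC:* 62D20, 62F15, 62G20

*Keywords:* Causal inference; Double robustness; Empirical likelihood; Posterior inconsistency; Propensity score adjustments

## 1. Introduction

Doubly robust estimators combine an outcome regression (OR) with a propensity score (PS), and are consistent if either model is correct. One simple construction adds the fitted PS to the OR as a covariate (Robins et al., 1992). It is defined by estimating equations, so its Bayesian versions rely on the Bayesian bootstrap (Stephens et al., 2023) or on an empirical likelihood (Owen, 2001; Lazar, 2003). Luo et al. (2023) combined it with the exponentially tilted empirical likelihood (ETEL) of Schennach (2005) and diffuse normal priors. Building on Chib et al. (2018) and Yiu et al. (2020), they gave consistency and Bernstein–von Mises results when one of the two models is correct. Other Bayesian methods use the PS to modify a nonparametric prior (Ray and van der Vaart, 2020; Breunig et al., 2025).

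A randomized experiment should be the safest setting for such a method. The logistic PS model is correct, and fitting it is a recognized way to gain precision (Williamson et al., 2014). However, the fitted score is then almost collinear with the other regressors, and the rank condition of Luo et al. (2023, Assumption 4.6) fails in the limit. Least squares is unharmed, because it is invariant to rescaling a regressor. The posterior is not invariant. The coefficient of the score has to diverge, and a light-tailed prior prevents it from doing so. In effect the prior removes a parameter, while the ETEL continues to enforce that parameter's estimating equation. To satisfy this equation the ETEL reweights the sample, and the reweighting moves the treatment effect.

Several parts of this mechanism have been studied separately. Ghosh and Chaudhuri (2019) showed that, under a false scalar constraint at a fixed parameter value, empirical likelihood places an exceptional weight on the most extreme observation. Their conditions require the sample maximum to be asymptotically deterministic, and their Bayesian result is one of consistency. Schennach (2007) and Chib et al. (2018) showed that ETEL inference under false constraints converges to a deterministic pseudo-true value, assuming exponential moments. Yang and He (2012) studied shrinking priors with empirical likelihood, and Gagnon (2021) studied the role of prior tails in conflicts with a regression likelihood. The bias found here differs from regularization-induced confounding (Hahn et al., 2018), since it occurs when there is no confounding.

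We determine when the posterior fails and, for errors with power tails, where it concentrates. Let the fitted score lie at a distance of order $n^{-\nu}$ from the span of the other covariates. In a randomized experiment $\nu$ is $1/2$, $1$ or $3/2$. Let the prior tails behave as $\exp(-|t|^\kappa)$. For bounded covariates, a constant effect, and an OR misspecified as in Assumption 3.2, we obtain the following.

1. *A limit determined by one observation.* For independent errors with tail index $\alpha>2$, the posterior is consistent if $\kappa\nu<1-1/\alpha$. If $\kappa\nu>1-1/\alpha$, it concentrates at a wrong value given by an explicit formula in one unit's covariates and treatment (Theorem 4.1).
2. *The threshold for bounded errors.* The posterior is consistent under all nondegenerate bounded error laws if and only if $\kappa\nu<1$ (Theorem 4.2).
3. *The threshold for coverage.* With bounded errors and a smooth prior, credible intervals are valid if $\kappa\nu<1/2$. Their coverage tends to zero if $1/2<\kappa\nu<1$ and a heteroskedasticity condition holds (Theorem 4.3).
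4. *Uniformity.* In a randomized experiment with a linear OR and such heteroskedasticity, even heavy-tailed priors fail to give uniform coverage. A prior on standardized coefficients avoids these failures (Theorem 4.4).

Section 2 describes the posterior, and Section 3 describes the fitted score near a randomized design. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. The proofs are in the appendices.

## 2. Background

### 2.1. Propensity score regression

We observe independent copies $(X_i,D_i,Y_i)$, $i=1,\dots,n$, of covariates, a binary treatment and an outcome satisfying

$$Y=\theta_0D+h(X)+\varepsilon,\qquad E(\varepsilon\mid D,X)=0,$$

where $h$ is continuous and $\theta_0$ is the treatment effect. Write $Z=(1,X^\top)^\top$. The PS model is $e(X;\gamma)=\operatorname{expit}(\gamma^\top Z)$. Let $\hat\gamma$ be the maximum likelihood estimator and $\hat e=e(\cdot\,;\hat\gamma)$. The working OR is

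$$\theta D+\beta^\top W+\phi\,\hat e(X),\qquad W=1\ \text{ or }\ W=Z. \tag{2.1}$$

The choice $W=1$ corresponds to Example 2 of Luo et al. (2023). The choice $W=Z$ includes every confounder, as in their application.

### 2.2. The exponentially tilted empirical likelihood posterior

For $\xi=(\theta,\beta,\phi)$, let $U_i$ be the $i$th vector of regressors in (2.1) multiplied by the $i$th residual at $\xi$. If $\lambda$ minimizes $\sum_i\exp(\lambda^\top U_i)$, the ETEL weights are $w_i\propto\exp(\lambda^\top U_i)$, normalized to sum to one. They satisfy $\sum_iw_iU_i=0$. Put

$$R_n=\prod_{i=1}^n nw_i\le1,\qquad J_n=-n^{-1}\log R_n,$$

with $R_n=0$ if there is no minimizer. The posterior $\Pi_n$ is proportional to $R_n$ times the prior.

The coordinates of $\xi$ have independent priors with a common density $e^{-\psi}$. Here $\psi$ is even, continuous, and nondecreasing on $[0,\infty)$. This class includes the centred normal, Laplace and Student priors. We call $\Pi_n$ *consistent* if $\Pi_n(|\theta-\theta_0|>\delta)\to0$ in probability for every $\delta>0$.

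## 3. The fitted score near a randomized design

The PS model is correct throughout. Its true parameter is $\gamma_n=\gamma_0+n^{-a}u$, where $\gamma_0=(\operatorname{logit}p,0,\dots,0)^\top$ and $0<p<1$. We consider two designs.

- **Design I (randomized):** $u=0$ and $a=1/2$.
- **Design II (weak confounding):** $0<a<1/2$, and $u$ has a nonzero slope coordinate.

The law of $X$ and the conditional law of $\varepsilon$ given $(D,X)$ do not depend on $n$. Define

$$m=\begin{cases}1,&W=1,\\2,&W=Z,\ p\ne1/2,\\3,&W=Z,\ p=1/2,\end{cases}\qquad\qquad \nu=am.$$

Thus $m$ is the order of the first nonzero term outside the span of $W$ in the Taylor series of the fitted score. Let $c_m=\operatorname{expit}^{(m)}(\operatorname{logit}p)/m!$, which is nonzero.

**Assumption 3.1.** $X$ has compact support, and no nonzero polynomial of degree at most $m$ vanishes almost surely at $X$.

By standard logistic regression theory, $G_n=n^a(\hat\gamma-\gamma_0)$ converges in distribution to a vector $G$. In Design I, $G$ is nondegenerate normal. In Design II, $G=u$.

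For $g$ with a nonzero slope coordinate, write the residual from the $L^2$ projection of $c_m(g^\top Z)^m$ on $W$ as $\varrho(g)q_g(X)$, where $\varrho(g)>0$ and $Eq_g(X)^2=1$. Similarly, regress the fitted score on $W$ in the sample:

$$\hat e=\omega_n^\top W+\rho_nq_n,\qquad \sum_iW_iq_n(X_i)=0,\qquad n^{-1}\sum_iq_n(X_i)^2=1,\qquad \rho_n>0.$$

We ignore the event, of vanishing probability, on which $\hat\gamma$ does not exist or the sample design matrix is singular.

**Lemma 3.1.** *Under Assumption 3.1, in probability,*

$$n^\nu\rho_n-\varrho(G_n)\to0,\qquad \omega_n\to(p,0,\dots,0)^\top,\qquad q_n-q_{G_n}\to0,$$

*where the last convergence is uniform on the support of $X$.*

The natural coordinates for the likelihood are therefore

$$\eta=(\theta,\tilde\beta,b)=(\theta,\ \beta+\phi\omega_n,\ \rho_n\phi),\qquad V_i=(D_i,W_i^\top,q_n(X_i))^\top.$$

The ETEL is invariant to invertible linear transformations of $U_i$, so we take $U_i=V_i(Y_i-V_i^\top\eta)$. Let $\hat\eta$ be the least squares estimator, with first coordinate $\hat\theta$, last coordinate $\hat b$, and residuals $r_i$. The estimator $\hat\theta$ is the usual PS regression estimator. It is root-$n$ consistent in all the settings below (Lemma A.3).

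Put $b(g)=E\{h(X)q_g(X)\}$. In expressions such as $b(G)$, the expectation is taken with $G$ held fixed.

**Assumption 3.2.** $b(G)\ne0$ almost surely.

This says that the OR is misspecified in a direction the fitted score can detect. In Design I it holds exactly when the best $L^2$ approximation to $h$ by a polynomial of degree at most $m$ lies outside the span of $W$. Indeed, $\varrho(g)b(g)$ is a polynomial in $g$, and the functions $(g^\top Z)^m$ span the polynomials of degree at most $m$. Under Assumption 3.2, the least squares estimate $\hat b/\rho_n$ of $\phi$ is of order $n^\nu$.

## 4. Asymptotic properties: The tails of the prior

Assumption 3.1 is in force throughout. Unless stated otherwise, the results hold in both designs.

### 4.1. Errors with power tails

**Assumption 4.1.** The error $\varepsilon$ is independent of $(X,D)$. For some $\alpha>2$, as $t\to\infty$,

$$t^\alpha P(\varepsilon>t)\to c_+,\qquad t^\alpha P(\varepsilon<-t)\to c_-,\qquad 0<c_++c_-<\infty.$$

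This includes Student errors with more than two degrees of freedom. It also allows a treatment that has no effect on any unit.

Let $I$ be the index that maximizes $-\hat b\,q_n(X_i)r_i$, and define

$$\theta_n^\sharp=\hat\theta-\frac{\hat b\,(D_I-p)}{p(1-p)\,q_n(X_I)}. \tag{4.1}$$

**Theorem 4.1 (Single-observation limit).** *Let Assumption 4.1 hold, and put $\kappa_\alpha=(1-1/\alpha)/\nu$.*

*(a) If $\psi(t)/t^{\kappa_\alpha}\to0$ as $t\to\infty$, the posterior is consistent.*

*(b) If $\psi(t)/t^{\kappa_\alpha}\to\infty$ and Assumption 3.2 holds, then $\Pi_n(|\theta-\theta_n^\sharp|>\delta)\to0$ in probability for every $\delta>0$. Moreover,*

$$\theta_n^\sharp-\theta_0\ \xrightarrow{d}\ -\frac{b(G)\,(D^\circ-p)}{p(1-p)\,q_G(X^\circ)}. \tag{4.2}$$

*Given $G$, the variable $D^\circ$ is Bernoulli$(p)$ and independent of $X^\circ$. The density of $X^\circ$ with respect to the law of $X$ is proportional to*

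$$c_+\{b(G)q_G(x)\}_-^\alpha+c_-\{b(G)q_G(x)\}_+^\alpha.$$

*The limit (4.2) is almost surely nonzero, so the posterior is inconsistent.*

In Design I we have $\kappa_\alpha<2$. Part (b) therefore applies to every normal prior, for both choices of $W$ and every allocation $p$. If $W=Z$, it also applies to every Laplace prior. The limit does not depend on the scale of the prior or of the errors. Its sign is reversed by changing $D^\circ$, the arm to which one unit was assigned.

### 4.2. Bounded errors

**Assumption 4.2.** The error $\varepsilon$ is bounded, and $\sigma_d^2(X)=\operatorname{Var}(\varepsilon\mid D=d,X)$ is bounded away from zero for $d=0,1$.

**Theorem 4.2 (Consistency threshold).**

*(a) If $\psi(t)/t^{1/\nu}\to0$, the posterior is consistent whenever Assumption 4.2 holds.*

*(b) Suppose instead that $\limsup_{t\to\infty}\psi(t)/t^{1/\nu}>0$. For every $h$ satisfying Assumption 3.2 and every $\epsilon>0$, there are errors satisfying Assumption 4.2, with $\sigma_0^2\equiv\sigma_1^2\equiv1$, and a constant $\delta>0$ such that*

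$$\limsup_{n\to\infty}P\left\{\Pi_n(|\theta-\theta_0|\le\delta)\le e^{-\delta n}\right\}\ge1-\epsilon.$$

Functions $h$ satisfying Assumption 3.2 always exist: take $(g^\top Z)^m$ with any $g$ having a nonzero slope in Design I, and with $g=u$ in Design II. Hence $\psi(t)=o(t^{1/\nu})$ is necessary and sufficient for consistency over the whole class. The errors in part (b) have different laws in the two arms, but are homoskedastic, as in model (2.2) of Luo et al. (2023).

Theorems 4.1 and 4.2 also hold with Owen's empirical likelihood in place of the ETEL. Our upper bounds on $R_n$ use only the constraints on the weights. The lower bounds carry over because empirical likelihood maximizes $\prod_i nw_i$ under those constraints.

### 4.3. Coverage

Let

$$S_n=n^{-1}\sum_iV_iV_i^\top,\qquad \Omega_n=n^{-1}\sum_iV_iV_i^\top r_i^2,\qquad \Sigma_n=S_n^{-1}\Omega_nS_n^{-1}.$$

Define $\chi(g)=E[q_g(X)\{\sigma_1^2(X)-\sigma_0^2(X)\}]$. Credible intervals for $\theta$ are equal-tailed, with a fixed level in $(0,1)$.

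**Theorem 4.3 (Coverage threshold).** *Let Assumptions 3.2 and 4.2 hold. Suppose that $\psi$ is continuously differentiable and $\psi'(t)/t^{\kappa-1}\to A\in(0,\infty)$, where $0\le\kappa<1/\nu$. Put*

$$d_n=A(1+p^\kappa)\operatorname{sign}(\hat b)\,|\hat b|^{\kappa-1}\,\frac{\Sigma_{n,\theta b}}{n\rho_n^\kappa}.$$

*(a) If $\kappa\nu\le1/2$, the total variation distance between the posterior of $\theta$ and $N(\hat\theta-d_n,\Sigma_{n,\theta\theta}/n)$ tends to zero in probability. If $\kappa\nu<1/2$, then $\sqrt n\,d_n\to0$ in probability. In that case the limiting coverage is nominal for $W=Z$, and at least nominal for $W=1$.*

*(b) If $\kappa\nu>1/2$, the posterior law of $n^{1-\kappa\nu}(\theta-\hat\theta+d_n)$ converges in probability to a point mass at zero. If also $\chi(G)\ne0$ almost surely, coverage tends to zero.*

Student priors correspond to $\kappa=0$. The conservative coverage for $W=1$ is the familiar effect of estimating the PS (Henmi and Eguchi, 2004).

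### 4.4. Uniformity and rescaling

Sufficiently heavy prior tails remove these failures for each fixed $h$. They need not do so uniformly in $h$. As with inference after model selection (Leeb and Pötscher, 2005), the difficulty occurs close to the smaller model.

**Theorem 4.4.**

*(a) Consider Design I with $W=Z$. Let Assumptions 3.2 and 4.2 hold, with $\chi(G)\ne0$ almost surely. Generate the outcomes with $\Gamma n^{-1/2}h$ in place of $h$. For every prior of Section 2.2,*

$$\lim_{\Gamma\to\infty}\ \limsup_{n\to\infty}\ P(\text{the credible interval contains }\theta_0)=0.$$

*(b) Place the prior of Section 2.2 on $\eta$ instead of $\xi$. Then the posterior is consistent under either Assumption 4.1 or Assumption 4.2. Under Assumption 4.2, the normal approximation and the coverage conclusions of Theorem 4.3(a) hold with $d_n=0$. They hold for every $\psi$, both for fixed $h$ and along the sequences in part (a).*

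The change in part (b) amounts to replacing $\hat e$ by its standardized residual $q_n$ before assigning the prior. It is a design-dependent scaling in the spirit of Zellner (1986). It uses no outcomes and leaves the likelihood unchanged.

## 5. Examples

### 5.1. Example 1: A trial with no treatment effect

Let $X$ be uniform on $[-1,1]$, and randomize with $p=2/3$. Let $Y=X^2+\varepsilon$, where $\varepsilon$ is an independent Student error with $\alpha>2$ degrees of freedom. Use $W=Z$ and independent $N(0,1000^2)$ priors.

Here $q_G(x)=\pm\sqrt5(3x^2-1)/2$, so the augmented regression is even correctly specified in the limit. A direct calculation gives $b(G)/q_G(x)=4/\{15(3x^2-1)\}$. By Theorem 4.1, the posterior concentrates at a point whose limiting distribution is that of

$$-\frac{2}{5\{3(X^\circ)^2-1\}}\ \text{ with probability }\tfrac23,\qquad \frac{4}{5\{3(X^\circ)^2-1\}}\ \text{ with probability }\tfrac13.$$

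The density of $X^\circ$ is proportional to $|3x^2-1|^\alpha$ on $[-1,1]$. The true effect is zero, but the limit is always at least $1/5$ in absolute value.

### 5.2. Example 2: Critical exponents

Table 1 lists the thresholds in a randomized experiment.

**Table 1.** Critical values of the prior tail exponent $\kappa$ in Design I. Normal priors have $\kappa=2$.

| Outcome model | Consistency, power tails | Consistency, all bounded errors | Coverage, bounded errors with $\chi(G)\ne0$ |
|---|---|---|---|
| $W=1$ | $2(1-1/\alpha)$ | $2$ | $1$ |
| $W=Z$, $p\ne1/2$ | $1-1/\alpha$ | $1$ | $1/2$ |
| $W=Z$, $p=1/2$ | $\frac23(1-1/\alpha)$ | $2/3$ | $1/3$ |

Including the covariates in the OR tightens the requirement on the prior, and so does equal allocation.

The failure also extends well beyond exact randomization. Take Design II with $W=Z$, $p=1/2$ and normal priors, so that the logistic slopes are of order $n^{-a}$. Consistency under all bounded error laws holds exactly when $a<1/6$. For $1/12<a<1/6$, coverage tends to zero whenever the errors satisfy Assumption 4.2 and $b(u)\chi(u)\ne0$. Slopes of this size are far larger than their standard errors.

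## 6. Discussion

Double robustness of a set of estimating equations does not automatically pass to the posterior built from them. In PS regression, the scale of one regressor shrinks with the strength of confounding, so a fixed prior on its coefficient becomes highly informative. The ETEL can convert this information into bias even when treatment is randomized. We recommend standardizing the fitted score as in Theorem 4.4(b).

The results are asymptotic, and we do not estimate the sample size at which the limits become accurate. Theorem 4.1 leaves open the boundary case in which $\psi(t)$ is of exact order $t^{\kappa_\alpha}$. Theorem 4.3 does not determine the coverage threshold for homoskedastic errors, for which $\chi=0$. Normal errors and unbounded covariates are outside our assumptions. Extending the analysis to treatment interactions and flexible PS models would also be of interest.

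## Appendix A. Preliminary results

**Proof of Lemma 3.1.** Expand $\hat e=\operatorname{expit}(\operatorname{logit}p+n^{-a}G_n^\top Z)$. The terms of order less than $m$ vanish or belong to the span of $W$. The rest equals

$$n^{-\nu}\{c_m(G_n^\top Z)^m+O_p(n^{-a})\},$$

uniformly on the support of $X$. Sample projections of monomials on $W$ converge to their population projections. The function $\varrho$ is continuous and positive at $G$, almost surely. The three assertions follow. □

**Reduction to deterministic sequences.** Let $\mathbb P_n$ be the empirical law of $(X,D,\varepsilon)$. Let $P_0$ be the limit of the sampling law, under which $D$ is Bernoulli$(p)$ and independent of $X$. Below, $E$ denotes expectation under $P_0$. Then

$$(G_n,\mathbb P_n,\mathbb P_n\varepsilon^2)\xrightarrow{d}(G,P_0,E\varepsilon^2).$$

Under Assumption 4.1, put $L_n=n^{1/\alpha}$ and adjoin the point process

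$$N_n=\sum_i\delta_{(\varepsilon_i/L_n,\,X_i,\,D_i)},$$

with the first coordinate taking values in $[-\infty,\infty]\setminus\{0\}$. It converges to a Poisson process $N$ (see Resnick, 1987, Chapter 3). The intensity of $N$ is the product of the $P_0$-law of $(X,D)$ and the measure with tails $c_\pm t^{-\alpha}$. This follows by computing the Laplace functional conditionally on all the $(X_i,D_i)$. The same computation shows that $N$ is independent of $G$.

All statistics considered are functions of $\mathbb P_n$. By Skorokhod's representation, we may assume that the convergence is almost sure and argue along a fixed realization. Constants $c,C>0$ may depend on that realization, and inequalities are asserted for large $n$.

Put $V=(D,W^\top,q_G(X))^\top$. Then

$$S_n\to S=EVV^\top,\qquad \hat\eta\to\eta^*=(\theta_0,\beta^*,b^*),$$

where $\beta^*$ is the coefficient in the projection of $h$ on $W$, and $b^*=b(G)$. The matrix $S$ does not depend on $G$. The first and last coordinates of $S^{-1}V_i$ are

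$$\frac{D_i-p}{p(1-p)}\qquad\text{and}\qquad q_i:=q_n(X_i). \tag{A.1}$$

The quantities $V_i$ and $r_i-\varepsilon_i$ are uniformly bounded, and $\sum_iV_ir_i=0$. The $r_i^2$ are uniformly integrable under $\mathbb P_n$. Since the conditional error variance is bounded below, the eigenvalues of $\mathbb P_nUU^\top$ are bounded away from zero, uniformly for bounded $\eta$.

The prior density of $\eta$ is $\rho_n^{-1}e^{-\Psi_n}$, where

$$\Psi_n(\eta)=\psi(\theta)+\sum_j\psi(\tilde\beta_j-b\omega_{nj}/\rho_n)+\psi(b/\rho_n).$$

Since $\rho_n\asymp n^{-\nu}$ and $\nu\le3/2$,

$$\begin{aligned}
\Psi_n&\ge\psi(b/\rho_n)-C&&\text{everywhere},\\
\Psi_n&\le C\psi(Cn^\nu)&&\text{on bounded sets},\\
\Psi_n&\le C&&\text{on bounded sets with }|b|\le n^{-2}.
\end{aligned} \tag{A.2}$$

Write $\mathcal Z_n=\int R_n\rho_n^{-1}e^{-\Psi_n}\,d\eta$ for the normalizing constant.

**Lemma A.1.** *If $\lambda^\top U_i\ge-1/2$ for all $i$, then $J_n\ge\mathbb P_n\lambda^\top U-\mathbb P_n(\lambda^\top U)^2$.*

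*Proof.* We may assume that the weights exist. By Jensen's inequality,

$$n^{-1}\sum_i\log\{nw_i(1+\lambda^\top U_i)\}\le\log\sum_iw_i(1+\lambda^\top U_i)=0.$$

Now use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. □

**Lemma A.2.** *Suppose that at $\eta_0$ the ETEL has a multiplier with $|\lambda_0|\le1$, that $\max_i|U_i|\le n$, and that the eigenvalues of $\sum_iw_iU_iU_i^\top$ are at least $c$. Then $R_n(\eta)\ge R_n(\eta_0)/2$ whenever $|\eta-\eta_0|\le n^{-7}$.*

*Proof.* The dual objective at $\eta$ is proportional to

$$\sum_iw_i\exp\{\lambda^\top U_i(\eta)-\lambda_0^\top U_i(\eta_0)\}.$$

For $|\lambda-\lambda_0|\le n^{-3}$, each exponent equals $(\lambda-\lambda_0)^\top U_i(\eta_0)+O(n^{-7})=O(n^{-2})$. At $\lambda_0$ the sum is $1+O(n^{-7})$. On the boundary of this ball it is at least $1+cn^{-6}/3-O(n^{-7})$, because $e^x\ge1+x+x^2/3$ for $|x|\le1$. By convexity, a minimizer lies inside the ball. Each weight therefore changes by a factor $1+O(n^{-2})$. □

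Applying Lemma A.2 at $\hat\eta$, where $R_n=1$, and using (A.2) gives

$$\mathcal Z_n\ge n^{-C}\exp\{-C\psi(Cn^\nu)\}. \tag{A.3}$$

The next lemma concerns the original sampling law. Let $\tilde h=h-\beta^{*\top}W-b^*q_G$, and let $\Pi_Z$ denote $L^2$ projection on $Z$.

**Lemma A.3.** *Under Assumption 4.1 or 4.2, $\sqrt n(\hat\theta-\theta_0)$ converges jointly with $G_n$. Given $G$, its limit is centred normal with variance*

$$\frac{E\{(D-p)^2(\varepsilon+\tilde h-\Pi_Z\tilde h)^2\}}{p^2(1-p)^2}. \tag{A.4}$$

*Proof.* Let $Q_n$ take sample residuals on $(W,q_n)$. Since $Q_n\hat e=0$,

$$\hat\theta-\theta_0=\frac{\mathbb P_n\{(D-\hat e)\,Q_n(h+\varepsilon)\}}{\mathbb P_n(Q_nD)^2}.$$

The denominator tends to $p(1-p)$.

Continue the Taylor expansion in Lemma 3.1 to a sufficiently high fixed order. Up to a uniformly $o_p(n^{-1/2})$ remainder, $q_n$ is then a polynomial whose coefficients differ from those of $q_{G_n}$ by $o_p(1)$. Thus, up to such a remainder, $Q_n(h+\varepsilon)$ is $\varepsilon+h$ minus a polynomial. Its coefficients differ by $o_p(1)$ from those of $\beta^{*\top}W+b(G_n)q_{G_n}$.

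Put $e_n=e(\cdot\,;\gamma_n)$. The likelihood equation is $\mathbb P_n(D-\hat e)Z=0$, and uniformly

$$\hat e-e_n=p(1-p)Z^\top(\hat\gamma-\gamma_n)+o_p(n^{-1/2}).$$

Hence, for $f$ equal to $h$ or a monomial,

$$\sqrt n\,\mathbb P_n(D-\hat e)f=\sqrt n\,\mathbb P_n(D-e_n)(f-\Pi_Zf)+o_p(1).$$

Likewise $\sqrt n\,\mathbb P_n(D-\hat e)\varepsilon=\sqrt n\,\mathbb P_n(D-e_n)\varepsilon+o_p(1)$.

These finitely many centred sums are jointly asymptotically normal with $\sqrt n\,\mathbb P_n(D-e_n)Z$, and are asymptotically uncorrelated with it. Their limits are therefore independent of $G$, which gives (A.4). □

## Appendix B. Proof of Theorem 4.1

Convergence of $N_n$ gives $\max_i|r_i|=O(L_n)$. It also shows that, for each $c>0$, only boundedly many $|r_i|$ exceed $cL_n$.

**Step 1: weights with a small value of $J_n$.** Suppose that $J_n(\eta_n)=O(1/L_n)$, possibly along a subsequence. Let $w_i$ be the weights at $\eta_n$, and put $\mathcal H=\{i:nw_i>\log n\}$. We claim that

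$$\sum_{\mathcal H}w_i\le\{1+o(1)\}J_n(\eta_n),\qquad \eta_n=\hat\eta+S^{-1}\sum_{\mathcal H}w_iV_ir_i+o(1). \tag{B.1}$$

Write $J_n=n^{-1}\sum_if(nw_i)$, where $f(x)=x-1-\log x\ge0$. For $x>\log n$ we have $f(x)\ge\{1-o(1)\}x$. This proves the first assertion, and implies $|\mathcal H|/n\to0$.

For $0<x\le\log n$ we have $f(x)\ge(x-1)^2/(2\log^2n)$. Hence

$$n^{-1}\sum_{i\notin\mathcal H}(nw_i-1)^2\to0.$$

By the Cauchy–Schwarz inequality, any array $y_i$ with bounded mean square satisfies

$$\sum_{i\notin\mathcal H}w_iy_i=n^{-1}\sum_iy_i+o(1).$$

It follows that

$$\sum_iw_iV_iV_i^\top=S+o(1),\qquad \sum_iw_iV_ir_i=\sum_{\mathcal H}w_iV_ir_i+o(1)=O(1).$$

The moment equation is $\sum_iw_iV_iV_i^\top(\eta_n-\hat\eta)=\sum_iw_iV_ir_i$, so (B.1) follows. In particular, $\eta_n$ is bounded.

**Step 2: part (a).** By (B.1), $L_nJ_n(\eta_n)\to0$ implies $\eta_n-\hat\eta\to0$. Thus, for every $\delta>0$, we have $J_n\ge c/L_n$ on $\{|\eta-\hat\eta|\ge\delta\}$. By (A.3), this set has posterior probability at most

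$$n^C\exp\{-cn^{1-1/\alpha}+C\psi(Cn^\nu)\}\to0.$$

Since $\hat\theta\to\theta_0$, part (a) follows.

**Step 3: the extreme observation.** From now on assume the conditions of part (b). Put

$$s=-\operatorname{sign}(\hat b),\qquad B=|\hat b|,\qquad T_i=sq_ir_i,\qquad M=T_I.$$

Uniformly in $i$, $T_i/L_n=sq_G(X_i)\varepsilon_i/L_n+o(1)$. Given $G$, the positive values of $sq_G(x)y$ over the atoms $(y,x,d)$ of $N$ form a Poisson process. Its intensity on $(t,\infty)$ is

$$t^{-\alpha}E\{c_+(sq_G)_+^\alpha+c_-(sq_G)_-^\alpha\}.$$

The constant is positive because $q_G$ takes both signs. Almost surely the largest value is attained at a unique atom and is separated from the other values. Consequently, for some $\delta_0\in(0,1)$,

$$M\asymp L_n,\qquad |q_I|\ge c,\qquad T_i\le(1-\delta_0)M\quad(i\ne I). \tag{B.2}$$

Moreover, $(X_I,D_I)$ converges to the marks of that atom. The product form of the intensity gives these marks the law of $(X^\circ,D^\circ)$. This proves (4.2).

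Define the bounded sequence

$$\eta^\sharp=\hat\eta-\hat b\,S^{-1}V_I/q_I.$$

By (A.1), its first coordinate is $\theta_n^\sharp$ and its last coordinate is zero.

**Step 4: near-maximizers are close to $\eta^\sharp$.** Suppose that the last coordinate of $\eta_n$ tends to zero and that $J_n(\eta_n)\le\{B+o(1)\}/M$. The last coordinate of (B.1) gives $\sum_{\mathcal H}w_iT_i=B+o(1)$. On the other hand, (B.1) and (B.2) give

$$\sum_{\mathcal H}w_iT_i\le B+o(1)-\delta_0M\sum_{\mathcal H\setminus\{I\}}w_i.$$

Therefore $M\sum_{\mathcal H\setminus\{I\}}w_i\to0$. Since $\max_i|r_i|=O(M)$, we conclude that $I\in\mathcal H$ and $Mw_I=B+o(1)$. Substitution in (B.1), using $Br_I/M=-\hat b/q_I$, yields $\eta_n-\eta^\sharp\to0$.

Arguing by contradiction, for every $\delta>0$ there is therefore a $c>0$ such that

$$J_n(\eta)\le(B+c)/M\ \text{ and }\ |b|\le c\quad\Longrightarrow\quad|\eta-\eta^\sharp|\le\delta. \tag{B.3}$$

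**Step 5: the ETEL attains this value.** We construct a bounded $\eta^\circ$, with last coordinate zero, such that

$$J_n(\eta^\circ)\le\{B+o(1)\}/M. \tag{B.4}$$

Let $(z,\eta)$ range over the compact convex set

$$\mathcal K=[B/2,2B]\times\{|\eta-\hat\eta|\le2|\eta^\sharp-\hat\eta|+1\}.$$

Define

$$t_i=sq_i(Y_i-V_i^\top\eta)=T_i+O(1),\qquad \ell=\frac{\log(nz/M)}{t_I},\qquad k_i=e^{\ell t_i}.$$

Then $k_I=nz/M$ and $\ell\asymp(\log n)/L_n$. Uniformly on $\mathcal K$,

$$\frac1n\sum_{i\ne I}|k_i-1|(1+|r_i|)=o(1),\qquad \frac1n\sum_{i\ne I}(k_i-1-\ell t_i)=o(1/M). \tag{B.5}$$

To verify this, first consider the indices with $k_i\le L_n^{1/2}$. For these,

$$|k_i-1|\le\ell|t_i|L_n^{1/2},\qquad 0\le k_i-1-\ell t_i\le\ell^2t_i^2L_n^{1/2}.$$

Their contributions to the two sums are $O(L_n^{-1/2}\log n)$ and $O(L_n^{-3/2}\log^2n)$.

The remaining indices have $|r_i|\ge cL_n$, so there are boundedly many. By (B.2), those other than $I$ satisfy $1\le k_i\le(n/M)^{1-\delta_0/2}$. They contribute $O\{(n/M)^{-\delta_0/2}\}$ to the first sum and $O\{M^{-1}(n/M)^{-\delta_0/2}\}$ to the second. This proves (B.5).

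Let $F(z,\eta)$ be the weighted least squares estimator with weights $k_i$. By (B.5), uniformly on $\mathcal K$,

$$F(z,\eta)=\hat\eta+\frac zB(\eta^\sharp-\hat\eta)+o(1).$$

Its last coordinate is $F_b=s(z-B)+o(1)$. The continuous map

$$(z,\eta)\mapsto(z-sF_b,\,F)$$

therefore sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $(z^\circ,\eta^\circ)$. At this point $z^\circ=B+o(1)$, the last coordinate of $\eta^\circ$ is zero, and $\sum_ik_iU_i(\eta^\circ)=0$.

Since $k_i=\exp\{\lambda^\top U_i(\eta^\circ)\}$ with $\lambda=(0,\dots,0,s\ell)^\top$, the normalized $k_i$ are the ETEL weights. Using $\log x\le x-1$ and (B.5),

$$J_n(\eta^\circ)=\log\Big(\frac1n\sum_ik_i\Big)-\frac\ell n\sum_it_i\le\frac1n\sum_i(k_i-1-\ell t_i)\le\frac{z^\circ+o(1)}M.$$

This is (B.4).

**Step 6: integration.** At $\eta^\circ$ we have $n^{-1}\sum_ik_i\to1$, and $k_i\ge1/2$ unless $|t_i|>(\log2)/\ell$. The last threshold tends to infinity, so by uniform integrability those indices contribute $o(1)$ to $\mathbb P_nUU^\top$. Thus Lemma A.2 applies at $\eta^\circ$. Together with the last bound in (A.2), it gives

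$$\mathcal Z_n\ge n^{-C}\exp[-\{B+o(1)\}n/M].$$

By (B.3), a point with $|\eta-\eta^\sharp|>\delta$ either has $J_n>(B+c)/M$, or has $J_n\le(B+c)/M$ and $|b|>c$. Points of the second kind lie in a bounded set, by Step 1. Hence

$$\mathcal Z_n\,\Pi_n(|\eta-\eta^\sharp|>\delta)\le e^{-(B+c)n/M}+C\rho_n^{-1}e^{-\psi(c/\rho_n)}.$$

Finally, $n/M\asymp n^{1-1/\alpha}$, and the hypothesis on $\psi$ gives $\psi(c/\rho_n)/(n/M)\to\infty$. The posterior probability therefore tends to zero. □

## Appendix C. Proof of Theorem 4.2

**Part (a).** Put $\Delta=\hat\eta-\eta$, so that $U_i=V_i(r_i+V_i^\top\Delta)$. For $\lambda=t\Delta/(1+|\Delta|)^2$,

$$|\lambda^\top U_i|\le\frac{Ct|\Delta|}{1+|\Delta|},\qquad \mathbb P_n\lambda^\top U\ge\frac{ct|\Delta|^2}{(1+|\Delta|)^2}.$$

Lemma A.1, with a small fixed $t>0$, gives

$$J_n(\eta)\ge c\min(|\eta-\hat\eta|^2,1)\quad\text{for all }\eta. \tag{C.1}$$

Since $\psi(Cn^\nu)=o(n)$, the bounds (A.3) and (C.1) prove consistency.

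**Part (b).** For $\Lambda\ge3$, define the errors as follows, independently of $X$ given $D$.

- In the control arm, $\varepsilon=\pm1$ with equal probabilities.
- In the treated arm, $\varepsilon=\Lambda$ with probability $\Lambda^{-3}$. Otherwise $\varepsilon=-\mu_\Lambda\pm\sigma_\Lambda$ with equal probabilities, where the constants are chosen to give mean zero and variance one.

Then $\mu_\Lambda\to0$ and $\sigma_\Lambda\to1$ as $\Lambda\to\infty$. All error values other than $\Lambda$ lie in $[-2,2]$.

Choose a compact set $K$ on which $g$ has a nonzero slope and $b(g)\ne0$, such that $P(G\in K)\ge1-\epsilon$. Choose $b_0,\varrho_1>0$ such that $|b(g)|\ge3b_0$ and $\varrho(g)\le\varrho_1$ on $K$. By the hypothesis and the monotonicity of $\psi$, there is a subsequence along which

$$\psi\{b_0n^\nu/(2\varrho_1)\}\ge cn. \tag{C.2}$$

We work along this subsequence, with $G\in K$. All constants below can be chosen independently of $G\in K$ and of $\Lambda$. Only the required size of $n$ depends on these and on the realization.

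**Step 1: the posterior numerator near $\theta_0$.** If $|\Delta|<b_0$, then $|b|\ge b_0$. By (A.2) and (C.2), this region has prior probability at most $n^Ce^{-cn}$.

Now suppose that $|\Delta|\ge b_0$ and $|\theta-\theta_0|\le\delta$. Define $v$ by

$$v^\top V_i=C_0(D_i-p)+V_i^\top\Delta/|\Delta|,$$

with $C_0$ large enough that $v^\top V_i\ge0$ for every treated unit. Residuals are bounded below in both arms and bounded above in the control arm. Also $\mathbb P_nr^2\le C$. Hence

$$v^\top U_i\ge-C|\Delta|,\qquad \mathbb P_n(v^\top U)^2\le C|\Delta|^2.$$

For a sufficiently small $\delta$,

$$\mathbb P_nv^\top U=C_0p(1-p)(\hat\theta-\theta)+o(|\Delta|)+\frac{\Delta^\top S_n\Delta}{|\Delta|}\ge c|\Delta|.$$

Lemma A.1, with $\lambda=tv/|\Delta|$ and a small fixed $t$, gives $J_n\ge c$. Combining the two regions, there is a $c_1>0$, independent of $\Lambda$, such that

$$\mathcal Z_n\,\Pi_n(|\theta-\theta_0|\le\delta)\le e^{-c_1n}. \tag{C.3}$$

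**Step 2: the normalizing constant.** Let $Q=\sup|q_G|$ over the support of $X$. Put

$$f=1-\frac{\operatorname{sign}(b^*)q_G}{2Q}\ge\frac12,\qquad V^{(1)}=(1,W^\top,q_G)^\top,$$

and define

$$\eta^\circ=\eta^*+2Q|b^*|\,S^{-1}E(fV^{(1)}).$$

Since $Eq_G=0$ and $Eq_G^2=1$, the last coordinate of $\eta^\circ$ is zero. For $U=V(Y-V^\top\eta^\circ)$,

$$EU=-2Q|b^*|\,E(fV^{(1)}). \tag{C.4}$$

Neither $\eta^\circ$ nor (C.4) depends on $\Lambda$.

Fix $\ell>0$. We claim that, for all sufficiently large $\Lambda$,

$$Ee^{\lambda^\top U}>1\qquad\text{for all }|\lambda|=\ell\text{ and all }G\in K. \tag{C.5}$$

Otherwise there is a violating sequence with $\Lambda\to\infty$ along which $(\lambda,G)$ converges. There are two cases for its limit.

If $\lambda^\top V^{(1)}>0$ with positive probability, the errors equal to $\Lambda$ contribute at least $c'\Lambda^{-3}e^{c'\Lambda}$ to the expectation, for some $c'>0$. This tends to infinity.

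If $\lambda^\top V^{(1)}\le0$ almost surely, then $\lambda^\top EU\ge0$ by (C.4). Discard the errors equal to $\Lambda$ and pass to the limit. The lower limit of the expectation is at least $E_\infty e^{\lambda^\top U}$, where $E_\infty$ refers to errors $\pm1$ in both arms. Since $\lambda^\top U$ is nondegenerate under this law,

$$E_\infty e^{\lambda^\top U}>1+\lambda^\top EU\ge1.$$

Both cases give a contradiction, which proves (C.5).

For fixed $\Lambda$, empirical averages converge uniformly on compact sets of $(\lambda,\eta)$. Thus, for $|\eta-\eta^\circ|\le n^{-2}$, the sample dual objective exceeds one on $|\lambda|=\ell$. It equals one at zero, so it has a minimizer inside this sphere. At that minimizer,

$$J_n=\log\mathbb P_ne^{\lambda^\top U}-\lambda^\top\mathbb P_nU\le\ell\,|S_n(\hat\eta-\eta)|\le C\ell.$$

Choose $\ell$ with $C\ell\le c_1/2$, and then choose $\Lambda$ as in (C.5). By (A.2), $\mathcal Z_n\ge n^{-C}e^{-c_1n/2}$. Together with (C.3), and after decreasing $\delta$ if necessary, this gives

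$$\Pi_n(|\theta-\theta_0|\le\delta)\le e^{-\delta n}$$

eventually along the subsequence whenever $G\in K$. The law of $G$ does not depend on $\Lambda$, so part (b) follows. □

## Appendix D. Proof of Theorem 4.3

**Step 1: the likelihood.** Put $\Delta=\hat\eta-\eta$. With bounded errors, for small $\lambda$ and $\Delta$,

$$\mathbb P_ne^{\lambda^\top U}=1+\lambda^\top S_n\Delta+\tfrac12\lambda^\top\Omega_n\lambda+O(|\lambda|^2|\Delta|+|\lambda|^3).$$

For a large constant $C$ and small $\Delta\ne0$, this exceeds one on $|\lambda|=C|\Delta|$. A minimizer therefore lies inside that sphere. Its first-order condition gives $\lambda=-\Omega_n^{-1}S_n\Delta+O(|\Delta|^2)$. Substituting in $J_n=\log\mathbb P_ne^{\lambda^\top U}-\lambda^\top S_n\Delta$ yields

$$J_n(\eta)=\tfrac12\Delta^\top\Sigma_n^{-1}\Delta+O(|\Delta|^3). \tag{D.1}$$

The matrix $\Sigma_n$ converges to a positive definite limit $\Sigma$. By (A.1),

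$$\Sigma_{\theta\theta}=\frac{E\{(D-p)^2(\varepsilon+\tilde h)^2\}}{p^2(1-p)^2},\qquad \Sigma_{\theta b}=\frac{E\{(D-p)q_G(\varepsilon+\tilde h)^2\}}{p(1-p)}=\chi(G). \tag{D.2}$$

**Step 2: the prior.** Let $\mathcal B$ be the ball of radius $|b^*|/2$ about $\eta^*$. By (A.3) and (C.1), $\Pi_n(\mathcal B)\to1$. If $\kappa>0$, then uniformly on $\mathcal B$,

$$\rho_n^\kappa\nabla\Psi_n(\eta)\to(0,\dots,0,\mu(b))^\top,\qquad \mu(b)=A(1+p^\kappa)\operatorname{sign}(b)|b|^{\kappa-1}. \tag{D.3}$$

Indeed, the term $\psi(b/\rho_n)$ contributes the $1$ in $1+p^\kappa$. The intercept term contributes $p^\kappa$, because $\omega_{n1}\to p$. Its derivative in $\tilde\beta_1$ is $O(\rho_n^{1-\kappa})$.

For a slope term, either $\omega_{nj}/\rho_n$ is bounded or the argument of $\psi$ is of exact order $|\omega_{nj}|/\rho_n$. Its gradient is therefore

$$O(1+|\omega_{nj}/\rho_n|^\kappa)=o(\rho_n^{-\kappa}).$$

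The term $\psi(\theta)$ has bounded derivative on $\mathcal B$. This proves (D.3). If $\kappa=0$, the same bounds give $\nabla\Psi_n=O(1)$.

**Step 3: part (a).** Put $z=\sqrt n(\eta-\hat\eta)$, with last coordinate $z_b$. The sequence $n^{-1/2}\rho_n^{-\kappa}$ has a finite limit $\zeta$, which is zero if $\kappa\nu<1/2$. By (D.1) and (D.3),

$$nJ_n(\eta)+\Psi_n(\eta)-\Psi_n(\hat\eta)\to\tfrac12z^\top\Sigma^{-1}z+\zeta\mu(b^*)z_b.$$

On $\mathcal B$, the left side is at least $c|z|^2-C|z|$, by (C.1). Dominated convergence gives convergence of the normalized densities in $L^1$. Completing the square gives the stated normal approximation.

If $\kappa\nu<1/2$, then $\sqrt n\,d_n\to0$. The sampling variance (A.4) is at most $\Sigma_{\theta\theta}$ in (D.2). The two are equal when $W=Z$, since then $\Pi_Z\tilde h=0$. This proves the coverage statements.

**Step 4: part (b).** Put $\tau_n=1/(n\rho_n^\kappa)$ and $z=(\eta-\hat\eta)/\tau_n$. Now $\tau_n\to0$ and $n\tau_n^2\to\infty$. Locally uniformly in $z$,

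$$\frac{nJ_n(\eta)+\Psi_n(\eta)-\Psi_n(\hat\eta)}{n\tau_n^2}\to\tfrac12z^\top\Sigma^{-1}z+\mu(b^*)z_b.$$

The left side is again at least $c|z|^2-C|z|$ on $\mathcal B$. Comparing the integral over a small ball about the unique minimizer with the integral outside a larger ball shows that the posterior of $z$ concentrates at that minimizer. Its first coordinate is $-\mu(b^*)\Sigma_{\theta b}$, which is also the limit of $-d_n/\tau_n$.

If $\chi(G)\ne0$, then $|d_n|\asymp\tau_n$. Both endpoints of the credible interval equal $\hat\theta-d_n+o_p(\tau_n)$, whereas $\hat\theta-\theta_0=o_p(\tau_n)$ by Lemma A.3. Hence coverage tends to zero. □

## Appendix E. Proof of Theorem 4.4

**Part (a).** Fix $\Gamma$. The bounds (C.1) and (D.1) remain valid, and (D.2) holds with $\tilde h=0$. Let $\beta^*$ and $b(G)$ refer to the original function $h$. The least squares formula gives

$$\sqrt n\{\hat\eta-(\theta_0,0,0)\}=S_n^{-1}n^{-1/2}\sum_iV_i\varepsilon_i+\Gamma\,(0,\beta^*,b(G_n))+o_p(1). \tag{E.1}$$

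The first term on the right does not depend on $\Gamma$. It is tight, as is seen by conditioning on the covariates and treatments. Passing to a subsequence, we may include it in the Skorokhod representation. Then $\sqrt n\,\hat b$ converges to some $\zeta$.

Use the coordinates $(y,\phi)$, where $y$ consists of all but the last coordinate of $\sqrt n(\eta-\hat\eta)$. Since $\nu\ge1$, for fixed $\phi$ we have

$$\sqrt n(b-\hat b)=\sqrt n\,\rho_n\phi-\sqrt n\,\hat b\to-\zeta.$$

By (D.1), $R_n$ converges pointwise to the $N(0,\Sigma)$ kernel evaluated at $(y,-\zeta)$. Apart from a constant Jacobian, the prior density converges to a positive function of $\phi$ alone.

On $|\eta-\hat\eta|\le1$, their product is bounded by $Ce^{-c|y|^2-\psi(\phi)}$. The complementary region has exponentially small integral by (C.1). Dominated convergence shows that the posterior of $y$ converges to the conditional law under $N(0,\Sigma)$ given that the last coordinate is $-\zeta$.

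The posterior of $\sqrt n(\theta-\theta_0)$ is therefore asymptotically normal, with variance at most $\Sigma_{\theta\theta}$ and mean

$$\sqrt n(\hat\theta-\theta_0)-\frac{\Sigma_{\theta b}}{\Sigma_{bb}}\sqrt n\,\hat b=-\Gamma\,\frac{b(G)\chi(G)}{\Sigma_{bb}}+O_p(1).$$

By (E.1), the limit of the $O_p(1)$ term does not depend on $\Gamma$, and neither does $\Sigma$. Since $b(G)\chi(G)\ne0$ almost surely, letting $\Gamma\to\infty$ proves part (a).

**Part (b).** The prior density of $\eta$ is now fixed, positive, bounded and continuous. Lemma A.2 improves (A.3) to $\mathcal Z_n\ge n^{-C}$. Consistency follows from Step 2 of Appendix B under Assumption 4.1, and from (C.1) under Assumption 4.2.

With bounded errors, (C.1), (D.1) and dominated convergence give the normal approximation with $d_n=0$. Lemma A.3 and (D.2) give the coverage. These arguments also apply with $\Gamma n^{-1/2}h$ in place of $h$, in which case $\tilde h=0$ in the limiting variances. □
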